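# A short proof of a corrected verification theorem for optimal stopping with expectation constraints

Claude

*Autonomous unpublished manuscript*

Ankirchner, Klein and Kruse verify candidates for the value of a stopping problem with an expected cost constraint by converting every stopping time into a controlled martingale. We show that this conversion is unnecessary. A perturbed Legendre transform turns a classical supersolution that is concave in the budget into a solution of a linear differential inequality, to which Dynkin's formula applies. Two examples show that the theorem is false as stated in their 2015 preprint. We prove its three parts, under the original growth condition, with two corrections: the moment condition is replaced by uniform integrability up to the stopping time, and the candidate optimal stopping time must meet the cost constraint with equality. Neither correction can be omitted.

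## Introduction

Let $X$ be a diffusion in $\mathbb R^n$ with generator $\mathcal L$, diffusion matrix $\sigma$ and starting point $x$. Stopping at time $\tau$ pays $f(X_\tau)$ and costs $H_\tau=\int_0^\tau h(X_t)\,dt$. Write $V(T,x)$ for the supremum of the expected payoff subject to $E[H_\tau]\le T$, and $U(T,x)$ for the supremum subject to $E[H_\tau]=T$. Ankirchner, Klein and Kruse [1] associate with $U$ the equation

$$
h\,u_T-\mathcal Lu+\frac{|\sigma^\top\nabla_xu_T|^2}{2u_{TT}}=0,\qquad u(0,\cdot)=f. \tag{0.1}
$$

Their main result, [1, Theorem 5.1], concerns classical supersolutions $u$ that are concave in $T$ and satisfy $|u(T,x)|\le C(1+T+|x|^p)$. Assuming that $X_\tau\in L^p$ for all admissible $\tau$, it makes three assertions. First, $u$ dominates $U$. Second, if $u$ solves (0.1) and its feedback equation has a solution, then $u=U$ and the resulting stopping time $\tau^*$ is optimal. Third, $V$ is then obtained by maximizing $u$ over the budget.

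The main work is to bound the payoff of an *arbitrary* admissible stopping time. In [1] the martingale $E[H_\tau\,|\,\mathcal F_t]$ is represented as a stochastic integral, stopping times are matched with solutions of a controlled SDE, and the problem is rewritten as a control problem in dimension $n+1$.

We replace these steps by one lemma of calculus. For a suitable $\lambda$, the function

$$
w(y)=\sup_{s\ge0}\big\{u(s,y)+\varepsilon\sqrt s-\lambda s\big\}
$$

dominates $f$, and wherever it is finite it is $\mathcal C^2$ with $\mathcal Lw\le\lambda h$. Dynkin's formula for $X$ alone then gives the bound. Martingale representation plays no role, so the filtration need not be Brownian. If $f$ is bounded below, the bound requires no growth or moment condition at all. That $\tau^*$ attains the bound follows from the usual Itô computation, as in [1].

The statement in [1] cannot be proved verbatim, because it is false. We make two corrections, each supplying a property on which the proof in [1] relies.

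* We assume that $|X|^p$ is uniformly integrable up to each admissible $\tau$, and not only that $X_\tau\in L^p$. The passage to the limit in [1] uses $|X_\theta|\le|X_\tau|$ for $\theta\le\tau$, which need not hold.
* We assume that $\tau^*$ is admissible, as it must be in order to be optimal. In [1] this is deduced from Lemma 2.2, which asserts that the controlled process is a martingale. That process can be a strict local martingale.

All references to [1] are to the preprint of November 16, 2015. We have not seen the journal version, whose hypotheses may differ, and we claim no priority for the corrections.

Lagrange multipliers for constrained stopping go back to Kennedy [8], and the conjugacy of the constrained and Lagrangian value functions is recorded in [1, Section 6]. Bouchard, Elie and Touzi [6] use a Legendre transform in the constraint variable to linearize a similar equation in quantile hedging; see also [5, Chapter 7]. Bayraktar, Huang and Song [2] combine that transform with an elliptic regularization. We borrow the linearization from these works. Our contribution is to apply it to an arbitrary concave classical supersolution of (0.1), using the term $\varepsilon\sqrt s$ to make the transform smooth. Miller [9] found the control reformulation independently, for Brownian motion and square-integrable controls. Bayraktar and Yao [3, 4] prove dynamic programming principles for constrained stopping.

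Section 1 fixes the setting. We prove the upper bound in Section 2 and the verification theorem in Section 3. Section 4, on which the proof does not depend, contains the counterexamples.

## 1 The constrained stopping problem

Let $(\mathcal F_t)$ be a filtration satisfying the usual conditions, and let $W$ be a $d$-dimensional $(\mathcal F_t)$-Brownian motion. Fix $x\in\mathbb R^n$ and Lipschitz functions $\mu:\mathbb R^n\to\mathbb R^n$ and $\sigma:\mathbb R^n\to\mathbb R^{n\times d}$. The state process and its generator are given by

$$
dX_t=\mu(X_t)\,dt+\sigma(X_t)\,dW_t,\quad X_0=x,\qquad
\mathcal Lg=\mu\cdot\nabla g+\tfrac12\operatorname{tr}(\sigma\sigma^\top\nabla^2g).
$$

Let $f:\mathbb R^n\to\mathbb R$ and $h:\mathbb R^n\to(0,\infty)$ be Borel functions, and put $H_t=\int_0^th(X_r)\,dr$.

**Standing Assumption.** As in [1], almost surely $H_t<\infty$ for all $t$, and $H_t\to\infty$ as $t\to\infty$.

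We call a stopping time *admissible* for the budget $T\ge0$ if $E[H_\tau]=T$, and write $\mathcal T(T)$ for the set of these stopping times. They are finite a.s., and $\mathcal T(0)=\{0\}$. The value functions are

$$
U(T,x)=\sup_{\tau\in\mathcal T(T)}E[f(X_\tau)],\qquad V(T,x)=\sup_{0\le s\le T}U(s,x),
$$

where an undefined expectation counts as $-\infty$. The subscript $T$ always denotes differentiation in the first argument.

**Definition 1.1.** A *concave supersolution* is a function $u\in\mathcal C^2((0,\infty)\times\mathbb R^n)\cap\mathcal C([0,\infty)\times\mathbb R^n)$ with $u(0,\cdot)=f$ and $u_{TT}\le0$, such that $\nabla_xu_T=0$ wherever $u_{TT}=0$, and

$$
\mathcal Lu+\frac{|\sigma^\top\nabla_xu_T|^2}{2|u_{TT}|}\le h\,u_T\qquad\text{on }(0,\infty)\times\mathbb R^n. \tag{1.1}
$$

Here $0/0=0$. If equality holds in (1.1), we call $u$ a *concave solution*.

Besides the implicit function theorem and Itô's formula (see [7]), we use two standard facts.

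* *Dynkin's formula.* Let $g$ be $\mathcal C^2$ on an open set, and let $X$ stay in a compact subset of it up to a bounded stopping time $\theta$. Then $E[g(X_\theta)]=g(x)+E\int_0^\theta\mathcal Lg(X_t)\,dt$.
* *Fatou's lemma.* If the negative parts of the random variables $Z_k$ are uniformly integrable, then $E[\liminf Z_k]\le\liminf E[Z_k]$.

We say that a process $Z$ is *uniformly integrable up to $\tau$* if the family of all $Z_\theta$, with $\theta\le\tau$ a stopping time, is uniformly integrable.

## 2 Every concave supersolution yields a linear inequality

Let $u$ be a concave supersolution. Given $T>0$ and $\varepsilon>0$, define

$$
\lambda=u_T(T,x)+\frac{\varepsilon}{2\sqrt T},\qquad
v(s,y)=u(s,y)+\varepsilon\sqrt s-\lambda s,\qquad
w(y)=\sup_{s\ge0}v(s,y).
$$

As a supremum of continuous functions, $w:\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous. We have $v(0,\cdot)=f$, and the concave function $v(\cdot,x)$ has derivative zero at $T$. Hence

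$$
w\ge f,\qquad w(x)+\lambda T=u(T,x)+\varepsilon\sqrt T. \tag{2.1}
$$

**Lemma 2.1.** *The set $D=\{w<\infty\}$ is open, $w\in\mathcal C^2(D)$, and $\mathcal Lw\le\lambda h$ on $D$.*

*Proof.* Since $u$ is concave in $s$, the square root gives $v_{ss}<u_{TT}\le0$ and $v_s(0+,y)=\infty$. Suppose that $v_s(\cdot,y)$ has no zero, and so is positive. Letting $s\to\infty$ shows that the non-increasing function $u_T(\cdot,y)$ is everywhere at least $\lambda$. Then $v(s,y)\ge f(y)+\varepsilon\sqrt s$, so $w(y)=\infty$.

Thus $y\in D$ if and only if $v_s(\cdot,y)$ has a zero $S(y)>0$. This zero is unique, and $w(y)=v(S(y),y)$. By the implicit function theorem, $D$ is open and $S\in\mathcal C^1(D)$, with $\nabla S=-\nabla_xu_T/v_{ss}$. Here and below, derivatives of $u$ and $v$ are evaluated at $(S(y),y)$.

Since $v_s=0$ at this point, $\nabla w=\nabla_xu$. Hence $w\in\mathcal C^2(D)$ and $\nabla^2w=\nabla_x^2u+\nabla_xu_T(\nabla S)^\top$. Using $|v_{ss}|>|u_{TT}|$ and (1.1), we obtain

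$$
\mathcal Lw=\mathcal Lu+\frac{|\sigma^\top\nabla_xu_T|^2}{2|v_{ss}|}
\le h\,u_T=h\Big(\lambda-\frac{\varepsilon}{2\sqrt S}\Big)\le\lambda h.\qquad\square
$$

**Proposition 2.2.** *Let $u$ be a concave supersolution and $\tau\in\mathcal T(T)$. If the negative part $f^-(X)$ is uniformly integrable up to $\tau$, then $E[f(X_\tau)]\le u(T,x)$. In particular, $U(T,x)\le u(T,x)$ whenever $f$ is bounded below.*

*Proof.* We may assume $T>0$. Choose bounded open sets $D_k\uparrow D$ with $x\in D_k$ and $\overline{D_k}\subset D$. The exit times $\zeta_k$ of $X$ from $D_k$ increase to the exit time $\zeta$ from $D$. For $\theta_k=\tau\wedge\zeta_k\wedge k$, Dynkin's formula and Lemma 2.1 give

$$
E[w(X_{\theta_k})]\le w(x)+\lambda E[H_{\theta_k}].
$$

Since $w\ge f$, Fatou's lemma applies on the left. By lower semicontinuity of $w$ and monotone convergence of $H_{\theta_k}$,

$$
E[w(X_{\tau\wedge\zeta})]\le w(x)+\lambda E[H_{\tau\wedge\zeta}]<\infty.
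$$

As $w=\infty$ outside $D$, this forces $\tau<\zeta$ a.s. Therefore, by (2.1),

$$
E[f(X_\tau)]\le E[w(X_\tau)]\le w(x)+\lambda T=u(T,x)+\varepsilon\sqrt T.
$$

Let $\varepsilon\downarrow0$. $\square$

## 3 Verification

For a concave solution $u$, put

$$
a^*(s,y)=-\frac{\sigma^\top(y)\nabla_xu_T(s,y)}{u_{TT}(s,y)}\qquad\text{if }s>0\text{ and }u_{TT}(s,y)<0,
$$

and $a^*(s,y)=0$ otherwise. A *feedback process started at $m\ge0$* is a continuous adapted process $M^*$ satisfying

$$
M_t^*=m+\int_0^t\alpha_r^*\cdot dW_r,\qquad \alpha_t^*=a^*(M_t^*-H_t,X_t),
$$

with $\int_0^t|\alpha_r^*|^2dr<\infty$ a.s. for all $t$. Its stopping time is

$$
\tau^*=\inf\{t\ge0:M_t^*\le H_t\}.
$$

This is the candidate of [1], where its existence is also a hypothesis. The control $\alpha^*$ is called optimal if $\tau^*$ is.

**Theorem 3.1.** *Let $u$ be a concave supersolution and $T\ge0$. Assume that, for some $C>0$ and $p\ge1$,*

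$$
|u(s,y)|\le C(1+s+|y|^p)\quad\text{for all }s\ge0,\ y\in\mathbb R^n, \tag{3.1}
$$

$$
|X|^p\text{ is uniformly integrable up to each }\tau\in\mathcal T(T). \tag{3.2}
$$

1. *For all $m\in[0,T]$ we have $U(m,x)\le u(m,x)$.*

2. *Let $u$ be a concave solution and $m\in[0,T]$. Suppose that there is a feedback process started at $m$ with*
$$
E[H_{\tau^*}]=m. \tag{3.3}
$$
*Then $U(m,x)=u(m,x)$, and $\alpha^*$ and $\tau^*$ are optimal for $U(m,x)$.*

3. *Let $\widetilde T(x)=\inf\{s>0:u_T(s,x)\le0\}$ and $m^*=T\wedge\widetilde T(x)$. If the assumptions of part 2 hold for $m=m^*$, then*
$$
V(T,x)=\max_{0\le s\le T}u(s,x)=u(m^*,x),
$$
*and $(\alpha^*,m^*)$ and $\tau^*$ are optimal for $V(T,x)$.*

*Proof.* 1. Every $\tau\in\mathcal T(m)$ is dominated by $\inf\{t\ge\tau:H_t\ge H_\tau+T-m\}$, which belongs to $\mathcal T(T)$. So $|X|^p$ is uniformly integrable up to $\tau$. By (3.1) with $s=0$, the same holds for $f(X)$, and Proposition 2.2 applies.

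2\. We may assume $m>0$. Put $Y=M^*-H$. The stopping times

$$
\theta_k=\inf\Big\{t\ge0:\ Y_t\le\tfrac1k\ \text{ or }\ t+Y_t+|X_t|+\int_0^t|\alpha_r^*|^2dr\ge k\Big\}
$$

increase to $\tau^*$. By Itô's formula, the drift of $u(Y,X)$ before $\tau^*$ is

$$
-hu_T+\mathcal Lu+\alpha^*\cdot\sigma^\top\nabla_xu_T+\tfrac12|\alpha^*|^2u_{TT}
=-hu_T+\mathcal Lu+\frac{|\sigma^\top\nabla_xu_T|^2}{2|u_{TT}|}=0.
$$

Up to $\theta_k$ the stochastic integrals in $u(Y,X)$ and in $Y$ have bounded quadratic variation. Hence

$$
E[u(Y_{\theta_k},X_{\theta_k})]=u(m,x),\qquad E[Y_{\theta_k}]=m-E[H_{\theta_k}]. \tag{3.4}
$$

By (3.3), $\tau^*$ is finite a.s. and the non-negative variables $Y_{\theta_k}$ tend to $0$ in $L^1$. As shown in part 1, $|X|^p$ is uniformly integrable up to $\tau^*$. By (3.1), the sequence $u(Y_{\theta_k},X_{\theta_k})$ is therefore uniformly integrable. It converges a.s. to $u(0,X_{\tau^*})=f(X_{\tau^*})$, so $E[f(X_{\tau^*})]=u(m,x)$. Together with part 1 this proves the claim.

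3\. By concavity, $m^*$ maximizes $u(\cdot,x)$ on $[0,T]$. Parts 1 and 2 give

$$
V(T,x)\le\max_{0\le s\le T}u(s,x)=u(m^*,x)=E[f(X_{\tau^*})]\le V(T,x).\qquad\square
$$

**Remark 3.2.** The two corrections hold automatically in the following cases.

(a) If $X$ is a Brownian motion, $h=1$ and $p\le2$, then (3.2) holds. Indeed, Doob's inequality gives $E[\sup_{t\le\tau}|X_t|^2]\le4(|x|^2+nE[\tau])$.

(b) Let $u$ be a concave solution, assume (3.2), and suppose that (3.1) holds with $s^\gamma$ in place of $s$ for some $\gamma\in(0,1)$. Then every feedback process started at $m\le m^*$ satisfies (3.3). To see this, note that (3.4) was derived without (3.3). It shows that $E[H_{\tau^*}]\le m$ and that the variables $Y_{\theta_k}^\gamma$ are uniformly integrable. Passing to the limit as above and using part 1, we get
$$
u(m,x)=E[f(X_{\tau^*})]\le u(E[H_{\tau^*}],x).
$$
Since $u(\cdot,x)$ is strictly increasing on $[0,m^*]$, (3.3) follows.

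## 4 Examples showing that both corrections are needed

In both examples the filtration is Brownian, $\sigma\sigma^\top$ is positive definite and $h=1$. Each satisfies all hypotheses of [1, Theorem 5.1].

### 4.1 A moment condition at the stopping time is not enough

Let $n=d=1$, $x=0$ and $dX_t=\sqrt{1+X_t^2}\,dW_t$. Take $u(s,y)=f(y)=y$. Then $u$ is a concave solution satisfying (3.1) with $p=1$. The feedback process started at $m$ is constant, so $\tau^*=m$ and (3.3) holds.

The function $q(y)=2y\arctan y-\log(1+y^2)$ satisfies

$$
q\ge0,\qquad q(0)=0,\qquad \mathcal Lq=1,\qquad \lim_{|y|\to\infty}\frac{q(y)}{|y|}=\pi.
$$

Dynkin's formula and Fatou's lemma give $E[q(X_\tau)]\le E[\tau]$ for every integrable stopping time $\tau$. Hence $X_\tau\in L^1$ for all such $\tau$, as required in [1].

Let $\rho_k$ be the exit time of $X$ from $(-k,1)$. Dynkin's formula, applied to $q$ and to the identity, shows that $\rho_k$ is integrable, that $P(X_{\rho_k}=1)=k/(k+1)$, and that

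$$
E[\rho_k]=\frac{k\,q(1)+q(-k)}{k+1}\ \longrightarrow\ q(1)+\pi=:T.
$$

The $\rho_k$ increase to the hitting time of $1$, which therefore belongs to $\mathcal T(T)$. Thus $V(T,0)\ge U(T,0)\ge1$, whereas $u(\cdot,0)=0$. All three parts of Theorem 3.1 fail if (3.2) is replaced by $X_\tau\in L^p$.

### 4.2 The feedback process can be a strict local martingale

Let $X$ be a Brownian motion in $\mathbb R^6$. Put $b(s,y)=s+|y|^2/6$ and

$$
u(s,y)=\frac{b(s,y)}{1+b(s,y)|y|^4},\qquad f(y)=u(0,y)=\frac{|y|^2}{6+|y|^6}<1.
$$

The function $u$ is smooth and $0\le u\le b$. So (3.1) holds with $p=2$, and (3.2) holds by Remark 3.2(a).

We check that $u$ is a concave solution. At $y=0$ its derivatives up to order two agree with those of $b$. There we have $u_{TT}=0$, $\nabla_xu_T=0$ and $u_T=\frac12\Delta u=1$, as required.

For $y\ne0$, write $u=bg/(b+g)$ with the harmonic function $g(y)=|y|^{-4}$. Then $u_{TT}=-2g^2/(b+g)^3<0$. For $a\in\mathbb R^6$, the operator

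$$
\mathcal A^a=-\partial_s+\tfrac12\sum_{i=1}^6(\partial_{y_i}+a_i\partial_s)^2
$$

annihilates both $b$ and $g$. The chain rule therefore gives

$$
\mathcal A^au=-\frac{|g\,(a+y/3)-b\nabla g|^2}{(b+g)^3}.
$$

The maximum of $\mathcal A^au$ over $a$ is the left side of (1.1) minus its right side, and it is attained only at $a^*$. Hence equality holds in (1.1), and

$$
a^*=\frac bg\,\nabla g-\frac y3.
$$

Now let $x\ne0$, $m>0$ and $c=b(m,x)/g(x)$. Since $X$ a.s. never hits the origin, we can define

$$
Y_t=c\,g(X_t)-|X_t|^2/6.
$$

Then $Y_0=m$, and $Y$ first vanishes at the exit time $\tau^*$ of $X$ from the ball $\{|y|^6<6c\}$. Before $\tau^*$ we have $b(Y,X)=c\,g(X)$, so Itô's formula yields

$$
dY_t=-dt+a^*(Y_t,X_t)\cdot dW_t.
$$

The integrand is pathwise bounded on $[0,\tau^*)$. Thus $M_t^*=Y_{t\wedge\tau^*}+t\wedge\tau^*$ is a feedback process started at $m$, for every $m>0$.

Finally take $|x|=1/2$ and $m=T=2$. Both $b(2,x)$ and $g(x)$ exceed $2$, so

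$$
u(2,x)>1\ge V(2,x)\ge U(2,x).
$$

Hence parts 2 and 3 of Theorem 3.1 fail without (3.3). Here $6c=49/64<1$, so $E[M_\infty^*]=E[\tau^*]\le1/6$, although $M_0^*=2$. More precisely, $E[M_t^*]\le E[\tau^*]+c\,E[g(X_t)]$, and $E[g(X_t)]=O(t^{-2})$ by Brownian scaling. So $E[M_t^*]<2$ for large $t$, and $M^*$ is not a martingale.

## References

[1] S. Ankirchner, M. Klein, and T. Kruse. A verification theorem for optimal stopping problems with expectation constraints. Preprint, November 16, 2015, hal-01229024. Journal version: *Appl. Math. Optim.*, 79:145–177, 2019.

[2] E. Bayraktar, Y.-J. Huang, and Q. Song. Outperforming the market portfolio with a given probability. *Ann. Appl. Probab.*, 22(4):1465–1494, 2012.

[3] E. Bayraktar and S. Yao. Dynamic programming principles for optimal stopping with expectation constraint. arXiv:1708.02192, 2017.

[4] E. Bayraktar and S. Yao. Optimal stopping with expectation constraints. *Ann. Appl. Probab.*, 34:917–959, 2024.

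[5] B. Bouchard. Portfolio management under risk constraints. Lecture notes, 2010, arXiv:1307.0230.

[6] B. Bouchard, R. Elie, and N. Touzi. Stochastic target problems with controlled loss. *SIAM J. Control Optim.*, 48(5):3123–3150, 2009/10.

[7] I. Karatzas and S. E. Shreve. *Brownian motion and stochastic calculus*. Springer, New York, second edition, 1991.

[8] D. P. Kennedy. On a constrained optimal stopping problem. *J. Appl. Probab.*, 19(3):631–641, 1982.

[9] C. W. Miller. Nonlinear PDE approach to time-inconsistent optimal stopping. *SIAM J. Control Optim.*, 55(1):557–573, 2017.
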